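# Model-Assisted Inference for Effect Modification Beyond Root-$n$ Sparsity, with a Logistic Propensity Score and Few Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal structural model describes covariate-specific treatment effects by an intercept and slopes. The slopes measure effect modification, and we show that they can be strictly easier to estimate than the intercept. We assume bounded, well-conditioned data, an $s$-sparse logistic propensity score, and an $s$-sparse exponential-family model for the subgroup variable $Z$ given $p$ other covariates $V$. The propensity score and the outcome mean contain boundedly many interactions, at unknown locations, and $Z$ is known either to be independent of $V$ or to be the only effect modifier. The main effect of $V$ on the outcome may be any bounded function.

For $p\ge n$ and $s\log^2p=o(n)$, we obtain root-$n$ confidence intervals for the slopes when $s\log p=o(n^{2/3})$. The method takes exponential time in general and polynomial time if the main effect is $s$-sparse and linear. If also $p\ge s^{2+\zeta}$ for some $\zeta>0$, the exponent $2/3$ is sharp over arbitrary main effects for every fixed basis, while the sharp exponent for the effects themselves is $1/2$. For discrete $Z$ with a saturated basis, the minimax rate is $n^{-1/2}+s\log p/n$ for a subgroup effect and $n^{-1/2}+(s\log p/n)^{3/2}$ for a difference of two subgroup effects.

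## 1 Introduction

A subgroup analysis asks how large a treatment effect is in each subpopulation, and whether it differs between them. Let $Y$ be an outcome, $T$ a binary treatment, and $(Y^0,Y^1)$ the potential outcomes. Let $X=(Z,V)$, where $Z$ defines the subpopulations and $V$ holds many further confounders. The covariate-specific treatment effect (CSTE) is $\tau(z)=E(Y^1-Y^0\mid Z=z)$.

Wu, Tan, Hu and Zhou (2021) represent $\tau(z)$ as $\beta_0+\beta_1^\top\Phi(z)$ for a basis $\Phi$. They use a logistic propensity score (PS) model and an outcome regression (OR) model, and obtain confidence intervals under $s\log p=o(n^{1/2})$, where $s$ is the nuisance sparsity. Their theory treats $\beta_0$ and $\beta_1$ alike. Yet their empirical finding that the effect of maternal smoking differs between first and later births concerns $\beta_1$ alone. We ask whether $\beta_1$ needs as much sparsity as $\beta_0$.

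Related methods also need at least one nuisance model with sparsity below $n^{1/2}$. This is so for the series estimators of Semenova and Chernozhukov (2021) and Baybutt and Navjeevan (2023). It is so for average effects in Tan (2020), Bradic, Wager and Zhu (2019), Wang and Shah (2024), and Liu, Wang and Wang (2023). Lower bounds support the condition for a regression coefficient (Cai and Guo, 2017). With black-box nuisance fits, a second-order remainder is unavoidable for the effect of a binary treatment in a partially linear model (Jin, Mackey and Syrgkanis, 2025); see also Gu (2026).

Our starting point is a property of the logistic link. When the nuisance errors lie in the main effects of $V$, the leading bias of augmented inverse probability weighting (AIPW) depends on $V$ only. This holds even if treatment rates differ greatly across values of $Z$. The leading bias can therefore be cancelled in the slopes.

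We turn this into sharp results in the model of Section 3. That model has $s$-sparse models for $T$ given $X$ and for $Z$ given $V$, boundedly many interactions, and an arbitrary bounded main effect of $V$ on $Y$. In it, $Z$ is either independent of $V$ or the only effect modifier. For $p\ge\max(n,s^{2+\zeta})$ and $s\log^2p=o(n)$, the results are as follows.

| Target | Minimax rate | Root-$n$ estimation is possible if and only if |
|---|---|---|
| $\beta_0+\beta_1^\top\Phi(z)$, any fixed basis | $n^{-1/2}+s\log p/n$ | $s\log p=O(n^{1/2})$ |
| $\beta_1$, saturated basis | $n^{-1/2}+(s\log p/n)^{3/2}$ | $s\log p=O(n^{2/3})$ |
| $\beta_1$, any fixed basis | at most $n^{-1/2}+(s\log p/n)^{3/2}$ | $s\log p=O(n^{2/3})$ |

The model has structure that Wu et al. do not assume. The first row shows that this structure does not help with the effects themselves. Theorem 4 shows that, for binary $Z$, the gain disappears if the PS or the OR has $s$ interactions, or if the link is not logistic.

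Two further lines of work are related. Remainders beyond second order have been obtained from higher-order corrections (Robins et al., 2008; Chetverikov, Sørensen and Tsyvinski, 2026), from independent non-Gaussian treatment noise (Mackey, Syrgkanis and Zadik, 2018), and from a specified likelihood (Bonhomme, Jochmans and Weidner, 2024). We use the ordinary AIPW signal and specify no distribution for $V$ or for the outcome noise. In epidemiology, interaction estimates are known to survive some unmeasured confounding under independence conditions (VanderWeele, Mukherjee and Chen, 2012; Tchetgen Tchetgen and VanderWeele, 2012), and Vansteelandt et al. (2008) give multiply robust estimators of interactions. Here $Z$ may strongly affect treatment. The cancellation is then only approximate, and we determine its order.

Section 2 gives the setup and Section 3 the methods. Section 4 states the theory, and Section 5 discusses what remains open. All proofs are in the Appendix.

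## 2 Background

### 2.1 Setup

We observe independent copies of $(Y,T,X)$, with $V\in\mathbb R^p$, and assume consistency, unconfoundedness given $X$, and overlap. Let $\pi^*(X)=P(T=1\mid X)$ and $m_t^*(X)=E(Y\mid T=t,X)$. Then $\tau(Z)=E(m_1^*-m_0^*\mid Z)$.

Fix a bounded basis $\Phi(z)\in\mathbb R^K$ and put $\Phi^\dagger=(1,\Phi^\top)^\top$. Fix also a probability measure $\nu$ on the range of $Z$ under which the entries of $\Phi^\dagger$ are linearly independent. The target is
$$\beta^*=(\beta_0^*,\beta_1^{*\top})^\top=\arg\min_\beta E\{\tau(Z)-\beta^\top\Phi^\dagger(Z)\}^2 .$$
The structural model is *correct* if $\tau=\beta^{*\top}\Phi^\dagger$. It is *saturated*, and hence correct, if $Z$ takes $K+1$ values.

The sample consists of five blocks of size $n$; this convention does not affect rates. We write $\tilde E$ for the average over the block in use. Expectations $E$ are over a new observation, with fitted functions held fixed. Further, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $[x]_B$ is the projection of $x$ on the centered ball of radius $B$. Let $\sigma(x)=1/(1+e^{-x})$ and
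$$\lambda=\sqrt{\log p/n},\qquad \varepsilon=\sqrt{s\log p/n}.$$

### 2.2 Existing estimators

For a propensity score $\pi$, let $A(\pi)=(T-\pi)/\{\pi(1-\pi)\}$. Given fits $\hat\pi,\hat m_0,\hat m_1$, put $\hat A=A(\hat\pi)$. The AIPW signal is
$$\hat\varphi=\hat m_1(X)-\hat m_0(X)+\hat A\{Y-\hat m_T(X)\}.$$
Wu et al. (2021) and Semenova and Chernozhukov (2021) regress signals of this type on $\Phi^\dagger(Z)$ by least squares. Direct calculation gives
$$E(\hat\varphi\mid X)-(m_1^*-m_0^*)=\kappa\,\{(1-\hat\pi)(m_1^*-\hat m_1)+\hat\pi(m_0^*-\hat m_0)\},\tag{1}$$
where
$$\kappa=E(\hat A\mid X)=\frac{\pi^*-\hat\pi}{\hat\pi(1-\hat\pi)}.$$
If both fits have error $\varepsilon$, the Cauchy–Schwarz inequality bounds the bias by a multiple of $\varepsilon^2$. Requiring $\varepsilon^2=o(n^{-1/2})$ gives the usual sparsity condition.

## 3 Methods

Let $f(V)=(1,V^\top)^\top$ and $h(X)=\Phi(Z)\otimes f(V)$. Let $W=W(T,X)$ stack $h(X)$, $Tf(V)$ and $Th(X)$. We consider the models
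$$\operatorname{logit}\pi^*(X)=\gamma^\top f(V)+a^\top h(X),\tag{2}$$
$$m_t^*(X)=r(V)+\theta^\top W(t,X),\tag{3}$$
$$P(Z\in dz\mid V)\propto\exp\{\Phi(z)^\top\Gamma f(V)\}\,\nu(dz).\tag{4}$$

Apart from intercepts, $\gamma$ and $\Gamma$ each have at most $s\ge1$ nonzero entries. The vectors $a$ and $\theta$ lie in $\mathcal B$, the set of vectors of the relevant length with at most $k$ nonzero entries and norm at most $B$. Here $k\ge2K+1$ and $B$ are known constants. The function $r$ is bounded and otherwise arbitrary.

With a saturated basis and linear $r$, (2) and (3) are the fully interacted working models of Wu et al. (2021), with the main effects of $V$ counted separately from the other terms. For a saturated basis, (4) is multinomial logistic regression. For continuous $Z$ it is a parametric restriction.

We treat two cases, and the analyst must know which applies.

- **(I)** $Z$ is independent of $V$, as in the simulations of Wu et al. Components of $V$ may modify the effect, and the structural model need not be correct.
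- **(II)** $m_1^*(X)-m_0^*(X)=\beta^{*\top}\Phi^\dagger(Z)$. Here $Z$ may depend on $V$.

### 3.1 Estimation of the structural coefficients

Let $\hat e(V)$ estimate $e(V)=E\{\Phi(Z)\mid V\}$, with $\hat e$ constant in case (I). Put $\tilde\Phi=(1,\{\Phi(Z)-\hat e(V)\}^\top)^\top$. On block 5, compute
$$\hat M=\tilde E(\tilde\Phi\Phi^{\dagger\top}),\qquad \hat\beta=\hat M^{-1}\tilde E(\tilde\Phi\hat\varphi).\tag{5}$$
In case (I) this is least squares. Let $\hat\Omega$ be the lower right $K\times K$ block of
$$\hat M^{-1}\,\tilde E\{\tilde\Phi\tilde\Phi^\top(\hat\varphi-\hat\beta^\top\Phi^\dagger)^2\}\,(\hat M^{-1})^\top .$$

### 3.2 Regularized and calibrated estimation

**Step 1 (block 1).** Fit (2) and (4) by lasso-penalized maximum likelihood, with penalty $C_0\lambda$ for a sufficiently large constant $C_0$. Call the results $(\hat\gamma,\hat a,\hat\Gamma)$, and let $\check a$ be a nearest point to $\hat a$ in $\mathcal B$.

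Substitute $[\hat\gamma^\top f]_B$, $\check a$ and $[\hat\Gamma f]_B$ into (2) and (4). This gives a pilot score $\check\pi$ and a fitted law of $(Z,T)$ given $V$, whose expectation we write $\hat E(\cdot\mid V)$. Take $\hat e=\tilde E\Phi(Z)$ in case (I) and $\hat e=\hat E\{\Phi(Z)\mid V\}$ in case (II).

The coefficients $a$ and $\theta$ must be estimated more accurately than the main effects. For a response $R$ and regressors $w\in\{h,W\}$, we residualize as in Robinson (1988) and define
$$\mathrm{Fit}(R;w)\in\arg\min_{b\in\mathcal B}\big|\tilde E[\{w-\hat E(w\mid V)\}(R-b^\top w)]\big|_\infty .$$

**Step 2 (block 2).** Compute
$$\tilde a=\mathrm{Fit}\{A(\check\pi)+\check a^\top h;\,h\},\qquad \check\theta=\mathrm{Fit}(Y;W),$$
and set $\hat\pi=\sigma([\hat\gamma^\top f]_B+\tilde a^\top h)$.

**Step 3 (block 3).** Estimate $r$ in one of two ways.

*Lasso version.* Regress $Y$ on $(f,W)$ by the lasso with penalty $C_0\lambda$. Set $\hat r=[\hat\alpha^\top f]_B$, where $\hat\alpha$ is the coefficient of $f$.

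*Calibrated version.* Let $H$ stack $\hat A$, $(\Phi-\hat e)\hat A$ and $W-\hat E(W\mid V)$. Let $\mathcal N$ be the set of parameters $\vartheta=(\gamma,a,\Gamma)$ with the stated numbers of nonzero entries and with all entries in $n^{-2}\mathbb Z\cap[-n,n]$. Each $\vartheta$ defines a conditional expectation $E_\vartheta(\cdot\mid V)$ through (2) and (4). Put
$$\mathcal G=\big\{\pm[2^jG]_1:\ G\text{ is a coordinate of }E_\vartheta(H\mid V=\cdot\,),\ \vartheta\in\mathcal N,\ j\in\mathbb Z,\ |j|\le\log_2n\big\}.$$
Let $R=Y-\check\theta^\top W$, and let $B_1$ be a constant bounding $|R|$. Starting from $L_0(g)=1$, define for $i=1,\dots,n$
$$r_i(v)=B_1\operatorname{sign}\sum_{g\in\mathcal G}L_{i-1}(g)g(v),\qquad L_i(g)=L_{i-1}(g)\Big[1+\frac{g(V_i)\{R_i-r_i(V_i)\}}{4B_1}\Big].\tag{6}$$
Set $\hat r=n^{-1}\sum_ir_i$.

**Step 4 (block 4).** Compute $\hat\theta=\mathrm{Fit}\{Y-\hat r(V);W\}$ and set $\hat m_t=\hat r+\hat\theta^\top W(t,X)$.

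The calibrated $\hat r$ need not be consistent. Its error only has to be nearly orthogonal to the functions that multiply it in the bias. This principle appears in Tan (2020), Wu et al. (2021), Wang and Shah (2024) and Gu (2026), and in the multiaccuracy literature (Hébert-Johnson et al., 2018). Recursion (6) is defensive forecasting (Vovk, Takemura and Shafer, 2005) with the weights of Cesa-Bianchi, Mansour and Stoltz (2007). The difference here is that the relevant functions are already of second order before calibration.

The calibrated version uses $s$ and takes time $\exp\{O(s\log p)\}$. The lasso version does not use $s$. Since $k$ is fixed, it needs only polynomially many convex programs and integrals against $\nu$.

### 3.3 Model-assisted confidence intervals for effect modification

The next result follows directly from Theorem 2.

**Proposition 1.** *Suppose that Assumptions 1–3 of Section 4.2 hold and that $s\log p=o(n^{2/3})$. Use the calibrated version, or use the lasso version if $r$ is $s$-sparse and linear. Then the following hold uniformly over the model.*

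*(i) $n^{1/2}\hat\Omega^{-1/2}(\hat\beta_1-\beta_1^*)\to N(0,I_K)$ in distribution, and $\hat\Omega=O_p(1)$.*

*(ii) For fixed $\ell\ne0$, the interval $\ell^\top\hat\beta_1\pm z_{c/2}(\ell^\top\hat\Omega\ell/n)^{1/2}$ has asymptotic coverage $1-c$ for $\ell^\top\beta_1^*$, where $z_{c/2}$ is the upper $c/2$ normal quantile.*

*(iii) If $\tau$ is constant, then $n\hat\beta_1^\top\hat\Omega^{-1}\hat\beta_1\to\chi_K^2$ in distribution.*

When the structural model is correct, $\ell=\Phi(z)-\Phi(z')$ gives an interval for $\tau(z)-\tau(z')$. The calibrated intervals are model-assisted in the sense that $r$ needs no model. They are not claimed to be doubly robust: (2), (4) and the interaction part of (3) must be correct.

## 4 Asymptotic properties

### 4.1 Heuristic discussion

Suppose for the moment that only the main effects of $V$ are estimated with error:
$$\operatorname{logit}\pi^*-\operatorname{logit}\hat\pi=u(V),\qquad m_t^*-\hat m_t=\Delta(V)\quad(t=0,1).$$
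Since $\sigma'=\sigma(1-\sigma)$, the denominator of $\kappa$ cancels and $\kappa=u+O(u^2)$. By (1), the conditional bias of the signal is
$$u(V)\Delta(V)+O(u^2|\Delta|).$$
The first term does not involve $Z$. In case (I) it shifts the whole CSTE curve by a constant. In case (II) it is orthogonal to $\Phi(Z)-e(V)$.

For example, in case (I) let $u=\Delta=\pm0.5$ with equal probabilities. Let $\hat\pi$ equal $0.5$ in one subgroup and $0.1$ in the other. Then (1) gives biases of $0.245$ and $0.255$, so the bias of the difference is $0.010$.

What remains is a term of order $u^2$ multiplied by $\Delta$. Its mean is $O(\varepsilon^3)$ if $\Delta$ is small, and also if $\Delta$ is large but calibrated. It cannot be removed in general, because a component of $r$ of size $\varepsilon$ that is even in $u$ is undetectable and is correlated with $u^2$.

### 4.2 Theoretical analysis

**Assumption 1.** Models (2)–(4) hold with the restrictions stated after them. In addition:

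(i) $|Y|\le B$, $\max_j|V_j|\le B$ and $\operatorname{var}(Y\mid T,X)\ge1/B$ almost surely;

(ii) $E(b^\top f)^2\ge|b|^2/B$ and $E(b^\top f)^4\le B|b|^4$ for all $b$;

(iii) $|\gamma^\top f(V)|$, $|\Gamma f(V)|$ and $|r(V)|$ are at most $B$ almost surely.

**Assumption 2.** Case (I) or case (II) holds, and it is known which.

**Assumption 3.** $p\ge n$ and $s\log^2p=o(n)$.

Let $\mathcal P$ be the class of laws satisfying Assumption 1 and the specified case. Let $\mathcal P^{\rm lin}$ be the subclass in which $r=\alpha^\top f$, with at most $s$ nonzero coefficients besides the intercept.

The first theorem applies to arbitrary fits and does not use (2)–(4). Take any decomposition
$$\operatorname{logit}\pi^*-\operatorname{logit}\hat\pi=u(V)+u^\circ(X),\qquad m_t^*-\hat m_t=\Delta(V)+\Delta_t^\circ(X).$$
Define
$$\varepsilon_1=\|u\|_4+\|u^\circ\|_4+\|e-\hat e\|_4,\qquad \varepsilon_2=\|u^\circ\|_2+\|\Delta_0^\circ\|_2+\|\Delta_1^\circ\|_2,$$
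$$G_0(V)=E(\hat A\mid V),\qquad G_1(V)=E\{(\Phi-\hat e)\hat A\mid V\},$$
$$\mathcal R_n=|E(G_1\Delta)|+\varepsilon_1|E(G_0\Delta)|+\varepsilon_1\varepsilon_2 .$$
Also let $\Sigma=E\operatorname{cov}\{\Phi(Z)\mid V\}$ and $\psi=(\psi_0,\psi_1^\top)^\top=\tilde\Phi(\hat\varphi-\beta^{*\top}\Phi^\dagger)$.

**Theorem 1 (Third-order remainder).** *Suppose that Assumption 2 holds, with $\hat e$ constant in case (I). Let the fits be nonrandom functions, which may depend on $n$. Suppose that $Y$, $\hat m_t$, $\hat e$ and $\operatorname{logit}\hat\pi$ are uniformly bounded, that $\operatorname{var}(Y\mid T,X)$ and the eigenvalues of $\Sigma$ are bounded away from zero, and that $\varepsilon_1\to0$.*

*(a) $\|G_0\|_2\le C\varepsilon_1$ and $\|G_1\|_2\le C(\varepsilon_1^2+\varepsilon_2)$. In particular,*
$$\mathcal R_n\le C(\varepsilon_1^2+\varepsilon_2)\|\Delta\|_2+\varepsilon_1\varepsilon_2 .$$

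*(b) The estimator (5) satisfies*
$$\hat\beta_1-\beta_1^*=\Sigma^{-1}(\tilde E-E)\psi_1+O_p(\mathcal R_n)+o_p(n^{-1/2}),$$
$$\hat\beta_0-\beta_0^*=O_p\{n^{-1/2}+|E(G_0\Delta)|+\mathcal R_n\}.$$

*(c) $\hat\Omega=O_p(1)$. If $\mathcal R_n=o(n^{-1/2})$, then $n^{1/2}\hat\Omega^{-1/2}(\hat\beta_1-\beta_1^*)\to N(0,I_K)$ in distribution.*

Thus $\varepsilon_1+\|\Delta\|_2=o(n^{-1/6})$ suffices for the slopes, in place of the usual $o(n^{-1/4})$, provided that $\varepsilon_2=O(n^{-1/3})$.

**Theorem 2 (Upper bounds).** *Suppose that Assumptions 1–3 hold. Uniformly over $\mathcal P$ for the calibrated version, and uniformly over $\mathcal P^{\rm lin}$ for the lasso version,*
$$\hat\beta_1-\beta_1^*=O_p(n^{-1/2}+\varepsilon^3),\qquad \hat\beta_0-\beta_0^*=O_p(n^{-1/2}+\varepsilon^2).$$
*If $s\log p=o(n^{2/3})$, the conclusions of Theorem 1(c) hold uniformly.*

Call $\rho_n$ a *lower bound* for a scalar parameter over a class if the following holds. For each $\eta>0$ there are $c>0$ and, for all large $n$, two priors on the class such that:

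- the parameter is constant under each prior, and its two values differ by at least $c\rho_n$;
- the two induced laws of the data are within $\eta$ in total variation.

By Le Cam's argument, every estimator then errs by at least $c\rho_n/2$ with probability at least $(1-\eta)/2$ under some law in the class. Likewise, an interval with uniform coverage $1-c'$ has length at least $c\rho_n$ with probability at least $1-2c'-\eta$ under some law.

**Theorem 3 (Lower bounds).** *Suppose that Assumption 3 holds, that $p\ge s^{2+\zeta}$ for a fixed $\zeta>0$, and that $B$ exceeds a constant depending only on $(\Phi,\nu)$. Fix $z$ and $\ell\neq0$. The following are lower bounds, even among laws satisfying both (I) and (II):*

*(a) $n^{-1/2}+\varepsilon^2$ for $\beta_0^*$ and for $\tau(z)$, over $\mathcal P^{\rm lin}$;*

*(b) $n^{-1/2}+\varepsilon^3$ for $\ell^\top\beta_1^*$ over $\mathcal P$, if the basis is saturated;*

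*(c) $n^{-1/2}+n^{-1/4}\varepsilon^{3/2}$ for $\ell^\top\beta_1^*$ over $\mathcal P$, for every basis.*

The bound in (c) is $O(n^{-1/2})$ exactly when $s\log p=O(n^{2/3})$. Theorems 2 and 3 therefore give the table in Section 1. Under their conditions, if $n^{1/2}\ll s\log p\ll n^{2/3}$, differences between CSTEs have root-$n$ intervals in a correct structural model, although no single CSTE has one.

**Theorem 4 (Role of the link and of the interactions).** *Let $Z$ be binary with $\Phi(z)=z$, and assume the conditions of Theorem 3. Then $\varepsilon^2$ is a lower bound for $\tau(1)-\tau(0)$ after any one of the following changes to $\mathcal P^{\rm lin}$:*

*(a) $a$ may have $k+s$ nonzero entries;*

*(b) $\theta$ may have $k+s$ nonzero entries;*

*(c) the inverse link $\sigma$ in (2) is replaced by an increasing bijection $\Pi:\mathbb R\to(0,1)$ with two bounded derivatives, such that $\operatorname{logit}\Pi$ is not affine. In this case $B$ may depend on $\Pi$.*

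## 5 Discussion

With a logistic propensity score and few interactions, effect modification and the effects themselves have different sparsity thresholds. The gain comes from a cancellation already present in the AIPW signal. It is realized by fits that share the main effects of $V$ across subgroups and treatment arms. Our results are asymptotic, and we have not optimized the sample splitting or studied finite-sample performance.

Three questions remain open. First, the lower bounds for the slopes use a nonlinear $r$, so we do not know whether $2/3$ is sharp over $\mathcal P^{\rm lin}$. Second, we do not know whether $2/3$ is attainable in polynomial time for arbitrary $r$. Third, for unsaturated bases we have found the root-$n$ threshold but not the exact rate beyond it.

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n,p,s$ or on the law. "With high probability" means with probability tending to one uniformly over the class.

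### A.1 Proof of Theorem 1

Put $d=u+u^\circ$. The function $\hat\pi(1-\hat\pi)=\sigma'(\operatorname{logit}\hat\pi)$ is bounded below, and $\sigma'$ and $\sigma''$ are bounded. Taylor's theorem therefore gives
$$|\kappa|\le C|d|,\qquad|\kappa-d|\le Cd^2.\tag{7}$$
Since $G_0=E(\kappa\mid V)$, we have $\|G_0\|_2\le C\varepsilon_1$. Next,
$$G_1=(e-\hat e)u+E\{(\Phi-\hat e)(u^\circ+\kappa-d)\mid V\}.$$
Hölder's inequality and (7) prove (a).

Let $b=(b_0,b_1^\top)^\top=E\psi$. We have
$$E\{\tilde\Phi(m_1^*-m_0^*-\beta^{*\top}\Phi^\dagger)\}=0.$$
In case (II) the integrand vanishes. In case (I), $\tilde\Phi$ is a fixed linear transform of $\Phi^\dagger$, so this is the normal equation for $\beta^*$. By (1), (7) and Cauchy–Schwarz,
$$b_j=E(G_j\Delta)+O(\varepsilon_1\varepsilon_2)\quad(j=0,1),\qquad |b|\le C\varepsilon_1 .\tag{8}$$

Both $E\Phi^\dagger\Phi^{\dagger\top}$ and $E\tilde\Phi\tilde\Phi^\top$ have eigenvalues bounded below. Indeed, for $q=x_0+x_1^\top(\Phi-\hat e)$ we have $\|q\|_2^2\ge x_1^\top\Sigma x_1$ and $|x_0|\le\|q\|_2+C|x_1|$, and the same holds with $\hat e$ replaced by $0$. Hence $\beta^*$ and $\psi$ are bounded.

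We have $E(\Phi-\hat e)=E(e-\hat e)$ and $E\{(\Phi-\hat e)\Phi^\top\}=\Sigma+E\{(e-\hat e)e^\top\}$. Therefore
$$\hat M=M_0+O_p(\varepsilon_1+n^{-1/2}),\qquad M_0=\begin{pmatrix}1&E\Phi^\top\\0&\Sigma\end{pmatrix}.$$
As $\hat\beta-\beta^*=\hat M^{-1}\tilde E\psi$, it follows that
$$\hat\beta-\beta^*=M_0^{-1}\{(\tilde E-E)\psi+b\}+O_p(\varepsilon_1|b|)+o_p(n^{-1/2}).$$
The last $K$ rows of $M_0^{-1}$ are $(0,\Sigma^{-1})$. Together with (8), this proves (b).

Since $|\hat A|\ge1$,
$$\operatorname{cov}(\psi)\succeq E\{\tilde\Phi\tilde\Phi^\top\hat A^2\operatorname{var}(Y\mid T,X)\}\succeq cI.$$
Lyapunov's theorem thus applies to $(\tilde E-E)\psi_1$. Since $\hat\beta-\beta^*=o_p(1)$ and $b\to0$, we also have $\hat\Omega=\Sigma^{-1}\operatorname{cov}(\psi_1)\Sigma^{-1}+o_p(1)$. This proves (c). ∎

### A.2 Three lemmas

Assumptions 1–3 are in force. They imply
$$\lambda\le\varepsilon\to0,\qquad n^{-1}\le\varepsilon\lambda=o(n^{-1/2}).$$

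Let $\xi$ stack $\Phi$, $T$ and $T\Phi$, so that $W=\xi\otimes f$. Given $V$, the density of $(Z,T)$ with respect to $\nu\times$ counting measure is bounded above and below. The conditional second-moment matrix of $(1,\xi)$ and the conditional covariance matrix of $\xi$ are therefore at least $cI$. With Assumption 1(ii), this gives
$$E\{(f^\top,W^\top)x\}^2\ge c|x|^2,\qquad E\{(f^\top,W^\top)x\}^4\le C|x|^4,\qquad E\operatorname{cov}(W\mid V)\succeq cI.\tag{9}$$

The first lemma is the usual restricted strong convexity argument (Negahban et al., 2012). We include it because it must hold for $s$ beyond $n^{1/2}$.

**Lemma 1.** *With high probability, $|\hat\gamma-\gamma|+|\hat a-a|+|\operatorname{vec}(\hat\Gamma-\Gamma)|\le C\varepsilon$. Over $\mathcal P^{\rm lin}$, also $|\hat\alpha-\alpha|\le C\varepsilon$.*

*Proof.* Each loss has the form $\tilde E\{\Psi(\Xi b)-R^\top\Xi b\}$, where the matrix $\Xi$ has at most $K$ rows $\Xi_j$ and $O(p)$ columns. The function $\Psi$ has a continuous positive definite Hessian. The true value $b^*$ has support $I$ of size at most $s'=Cs$, and $E(R\mid\Xi)=\nabla\Psi(\Xi b^*)$. The response $R$, the entries of $\Xi$ and $\Xi b^*$ are bounded. By Assumption 1(ii) and (9),
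$$E|\Xi x|^2\ge c|x|^2,\qquad E|\Xi x|^4\le C|x|^4.$$

By Hoeffding's inequality, the gradient of the loss at $b^*$ has maximum norm at most $C_0\lambda/2$ with high probability. The Bregman remainder of $\Psi$ at $\Xi b^*$ is at least $c\min(|\Xi x|^2,1)$, by local strong convexity and monotonicity along rays. Moving from $b^*$ to $b^*+x$, with $|x|=\rho$, thus raises the penalized loss by at least
$$c\tilde E\min(|\Xi x|^2,1)+C_0\lambda\big(|x|_1/2-2|x_I|_1\big).\tag{10}$$
This is positive if $|x|_1>4\sqrt{s'}\rho$.

Otherwise put $y=x/\rho$ and $q_y=\sum_j\min\{(\Xi_jy)^2,M^2\}$. For a large constant $M$,
$$Eq_y\ge E|\Xi y|^2-E|\Xi y|^4/M^2\ge c .$$
Symmetrization and contraction give
$$E\sup_{|y|_1\le4\sqrt{s'}}|(\tilde E-E)q_y|\le CM\sqrt{s'}\lambda\to0 .$$
If $\rho M\le1$, then $\min(|\Xi x|^2,1)\ge\rho^2q_y/K$. So, with high probability, (10) is at least $c\rho^2-2C_0\lambda\sqrt{s'}\rho$ for all such $x$. This is positive for $\rho=C\varepsilon$ with $C$ large. By convexity, every minimizer is within $\rho$ of $b^*$. ∎

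Put $u=\gamma^\top f-[\hat\gamma^\top f]_B$ and
$$\omega(V)=|u|+|\Gamma f-[\hat\Gamma f]_B|+|a-\check a| .$$
Projection on a ball is a contraction, and $|\check a-a|\le2|\hat a-a|$. On the event of Lemma 1, Assumption 1(ii) therefore gives $\|\omega\|_4\le C\varepsilon$. The true and fitted conditional log densities of $(Z,T)$ differ by at most $C\omega$, and $\omega$ is bounded. Hence
$$|E(W\mid V)-\hat E(W\mid V)|_\infty\le C\omega(V),\qquad\|\omega\|_4+\|e-\hat e\|_4\le C\varepsilon .\tag{11}$$
In case (I), the bound on $\hat e$ holds with high probability by Hoeffding's inequality. We work on the event (11) from now on.

**Lemma 2.** *Let $w\in\{h,W\}$, $\hat w=\hat E(w\mid V)$ and $b^*\in\mathcal B$. Let $R$ be a uniformly bounded function of the observation, determined by earlier blocks. With high probability,*
$$|\mathrm{Fit}(R;w)-b^*|\le C\lambda+C\big|E\{(w-\hat w)(R-b^{*\top}w)\}\big|_\infty .$$

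*Proof.* Let $J=\tilde E\{(w-\hat w)w^\top\}$. By (11) and Hoeffding's inequality, with high probability every entry of $J-E\operatorname{cov}(w\mid V)$ is at most $C\varepsilon$ in absolute value. The vector $x=\mathrm{Fit}(R;w)-b^*$ has at most $2k$ nonzero entries. By (9), for large $n$,
$$c|x|^2\le x^\top Jx\le\sqrt{2k}\,|x|\,|Jx|_\infty .$$
The definition of Fit gives $|Jx|_\infty\le2|\tilde E\{(w-\hat w)(R-b^{*\top}w)\}|_\infty$. Hoeffding's inequality replaces $\tilde E$ by $E$ at a cost of $C\lambda$. ∎

Applying (7) to $\check\pi$ gives
$$E\{A(\check\pi)+\check a^\top h-a^\top h\mid X\}=u(V)+O(\omega^2).$$
By (11), every coordinate of $E\{(h-\hat h)u\}$ is $O(E\omega^2)$, and every coordinate of $E\{(W-\hat W)r\}$ is $O(E\omega)$. Lemma 2 now yields, with high probability,
$$|\tilde a-a|\le C(\varepsilon^2+\lambda),\qquad|\check\theta-\theta|\le C\varepsilon .\tag{12}$$

**Lemma 3.** *For the calibrated version over $\mathcal P$, and for the lasso version over $\mathcal P^{\rm lin}$, with high probability every coordinate $G$ of $E(H\mid V)$ satisfies*
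$$|E\{G(r-\hat r)\}|\le C(\varepsilon\|G\|_2+n^{-1}).\tag{13}$$

*Proof.* For the lasso version, use Lemma 1 and Cauchy–Schwarz.

For the calibrated version, condition on blocks 1 and 2. We have $|\mathcal N|\le(Cpn^3)^{2s+k+K+1}$, so $\log|\mathcal G|\le Cs\log p$.

Let $q_i=\sum_gL_{i-1}(g)g(V_i)$. By (6),
$$\sum_gL_i(g)-\sum_gL_{i-1}(g)=\frac{q_i(R_i-B_1\operatorname{sign}q_i)}{4B_1}\le0 .$$
All weights are positive, so $L_n(g)\le|\mathcal G|$ for every $g$.

Fix $g$ and put $x_i=g(V_i)\{R_i-r_i(V_i)\}/(4B_1)$. Then $|x_i|\le|g(V_i)|/2\le1/2$. Let $\mu_i$ be the mean of $x_i$ given the first $i-1$ observations. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the conditional mean of $(1+x_i)^{-1}$ is at most $\exp(-\mu_i+\|g\|_2^2/2)$. Consequently
$$L_n(g)^{-1}\exp\Big(\sum_i\mu_i-n\|g\|_2^2/2\Big)$$
has mean at most one. Also, $\sum_i\mu_i=nE\{g(R-\hat r)\}/(4B_1)$.

Now use $L_n(g)\le|\mathcal G|$, Markov's inequality, a union bound and the symmetry of $\mathcal G$. With probability at least $1-1/n$, for all $g\in\mathcal G$,
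$$|E\{g(R-\hat r)\}|\le2B_1\|g\|_2^2+\frac{4B_1(2\log|\mathcal G|+\log n)}{n}\le C(\|g\|_2^2+\varepsilon^2).\tag{14}$$

Round the true $(\gamma,a,\Gamma)$ toward zero to a point $\vartheta\in\mathcal N$. This is possible for large $n$, since Assumption 1 bounds the entries. Rounding changes the linear predictors by at most $Cs/n^2\le C/n$. The coordinate $G'$ of $E_\vartheta(H\mid V)$ corresponding to $G$ therefore satisfies $|G-G'|\le C/n$.

Since $|x-[x]_1|\le x^2$, (14) implies
$$|E\{G'(R-\hat r)\}|\le C\big(2^j\|G'\|_2^2+2^{-j}\varepsilon^2\big),\qquad|j|\le\log_2n .$$
Choose $2^j$ within a factor of two of $\min(n,\varepsilon/\|G'\|_2)$. This is allowed because $\|G'\|_2\le C$ and $\varepsilon\ge n^{-1/2}$. We obtain
$$|E\{G(R-\hat r)\}|\le C(\varepsilon\|G\|_2+n^{-1}).$$
Finally, $|E(R\mid V)-r(V)|\le C|\theta-\check\theta|_1\le C\varepsilon$ by (12). This proves (13). ∎

### A.3 Proof of Theorem 2

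The coordinates of $E(W\mid V)-\hat W$ are among those of $E(H\mid V)$. By (11), they have $L^2$ norm at most $C\varepsilon$. Lemma 3 gives
$$|E\{(W-\hat W)(r-\hat r)\}|_\infty\le C\varepsilon^2,$$
and Lemma 2 then gives $|\hat\theta-\theta|\le C(\varepsilon^2+\lambda)$.

Condition on blocks 1–4, on the event where all these bounds hold. The fits are uniformly bounded, and $\Sigma\succeq cI$ by (9). Apply Theorem 1 with $u$ as above and
$$u^\circ=(a-\tilde a)^\top h,\qquad\Delta=r-\hat r,\qquad\Delta_t^\circ=(\theta-\hat\theta)^\top W(t,X).$$
Then $\varepsilon_1\le C\varepsilon$ and $\varepsilon_2\le C(\varepsilon^2+\lambda)$.

The function $G_0$ and the coordinates of $G_1$ are also coordinates of $E(H\mid V)$. Theorem 1(a) and Lemma 3 give
$$|E(G_0\Delta)|\le C\varepsilon^2,\qquad|E(G_1\Delta)|\le C(\varepsilon^3+\varepsilon\lambda).$$
Thus $\mathcal R_n\le C\varepsilon^3+o(n^{-1/2})$, and Theorem 1(b) and (c) give the claims. The argument applies along every sequence of laws in the class, which proves uniformity. ∎

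### A.4 Proofs of Theorems 3 and 4

All the constructions hide a confounder in a sparse direction. The mixture argument is of the standard kind used by Cai and Guo (2017). Inequality (16) below is a form of the correlation bound for partial sums of Dembo, Kagan and Shepp (2001).

Let $V$ be uniform on $\{-1,1\}^p$, let $Z\sim\nu$ be independent of $V$, and let $Y\in\{-1,1\}$. Take $s$ disjoint groups of $m=\lfloor p/s\rfloor$ coordinates. Form $S$ by choosing one coordinate uniformly from each group. For a small constant $c_0>0$, put
$$U=s^{-1/2}\sum_{j\in S}V_j,\qquad\delta=c_0\varepsilon .$$
The variable $U$ is symmetric, with $EU^2=1$ and $EU^4\le3$.

A law $P_S$ is specified by $P(T=1\mid X)=\pi(Z,U)$ and $E(Y\mid T,X)=\mu(T,Z,U)$, subject to
$$c\le\pi(Z,0)\le1-c,\qquad|\pi(Z,U)-\pi(Z,0)|\le C\delta|U|,\qquad|\mu|\le\min\{1/4,\,C\delta(1+|U|)\}.\tag{15}$$
Let $Q$ be the law under which $O=(Z,T,Y)$ and $V$ are independent, with the same marginal laws as under $P_S$. It does not depend on $S$.

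**Lemma 4.** *If $c_0$ is small enough, the total variation distance between $E_SP_S^{\otimes5n}$ and $Q^{\otimes5n}$ tends to zero. The same holds if each $P_S$ is first conditioned on $\{\delta|U|\le1/4\}$.*

*Proof.* Write $dP_S/dQ=1+F_S(O,V)$. By (15), the conditional density of $O$ given $U$ is within $C\delta(1+|U|)$ of its value at $U=0$, which is bounded below. Hence $E_QF_S^2\le C\delta^2$.

For each $o$, the function $F_S(o,\cdot)$ has mean zero and is symmetric in $(V_j)_{j\in S}$. Its Walsh expansion is therefore
$$F_S(o,V)=\sum_{\emptyset\ne I\subseteq S}c_{|I|}(o)\prod_{j\in I}V_j ,$$
with coefficients that do not depend on $S$. If $|S\cap S'|=j$, then
$$0\le E_Q(F_SF_{S'})=\sum_{i\ge1}\binom jiE_Qc_i^2\le\frac js\sum_{i\ge1}\binom siE_Qc_i^2\le\frac{C\delta^2j}{s}.\tag{16}$$

For independent $S$ and $S'$, the overlap $j$ is binomial with parameters $(s,1/m)$. The chi-squared divergence between the two laws of the data thus satisfies
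$$1+\chi^2=E_{S,S'}\{1+E_Q(F_SF_{S'})\}^{5n}\le E\,p^{Cc_0^2j}\le\exp\big(sp^{Cc_0^2}/m\big).$$
Since $s/m\le2s^2/p\le2p^{-\zeta/(2+\zeta)}$, the right side tends to one for small $c_0$.

By Hoeffding's inequality, the conditioning removes probability at most $2\exp\{-1/(32\delta^2)\}$. This is $o(1/n)$, because Assumption 3 gives $\delta^2\log n\to0$. ∎

The conditioning involves $V$ only. It preserves $\pi$, $\mu$ and the independence of $Z$ and $V$, and it makes $\delta U$ bounded. Before conditioning, $E(b^\top f)^2=|b|^2$ and $E(b^\top f)^4\le3|b|^4$. Assumption 1(ii) therefore still holds afterwards, by Cauchy–Schwarz. Also $\operatorname{var}(Y\mid T,X)\ge15/16$ and $\Gamma=0$. Each conditioned law below thus lies in the stated class and satisfies both (I) and (II).

If $\mu$ does not depend on $T$, then $\tau\equiv0$ under $P_S$. Under $Q$,
$$\tau_Q(z)=\frac{\operatorname{cov}\{\mu(z,U),\pi(z,U)\}}{\bar\pi(z)\{1-\bar\pi(z)\}},\qquad\bar\pi(z)=E\pi(z,U).\tag{17}$$
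For a saturated basis, $Q$ belongs to $\mathcal P^{\rm lin}$ and satisfies (I) and (II). This is because every function of $Z$ is a linear combination of the entries of $\Phi^\dagger$, and $k\ge2K+1$.

**The term $n^{-1/2}$.** Take $\pi=1/2$. Compare $\mu=0$ with $\mu=c_1n^{-1/2}T$ for Theorem 3(a), and with $\mu=c_1n^{-1/2}T\ell^\top\Phi(Z)$ for (b) and (c). The Kullback–Leibler divergence between the laws of the data is at most $Cc_1^2$. Pinsker's inequality shows that $n^{-1/2}$ is a lower bound. It remains to obtain the second terms.

**Theorem 3(a).** Take $\pi=\sigma(\delta U)$ and $\mu=[\delta U]_{1/4}$. After conditioning, $r=\delta U$ is $s$-sparse and linear. Under $Q$, the pair $(T,Y)$ is independent of $X$, so $Q\in\mathcal P^{\rm lin}$ for every basis. By (17), $\tau_Q$ is the constant $\delta^2\{1+o(1)\}$. Lemma 4 completes the proof.

**An expansion for (b) and (c).** We need only consider those $n$ for which $\varepsilon^3\ge n^{-1/2}$. Along them,
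$$s=\frac{(s\log p)^2}{s\log^2p}\ge\frac{n^{4/3}}{s\log^2p}\to\infty .$$
By the central limit theorem and uniform integrability, $\operatorname{cov}(\cos U,U^2)\to-e^{-1/2}$. By symmetry, $\operatorname{cov}(\cos U,U)=0$.

Define $D(x)=\operatorname{cov}\{\cos U,\sigma(x+\delta U)\}$. This function is odd, since $\sigma(-y)=1-\sigma(y)$ and $U$ is symmetric. Taylor expansion in $\delta U$ gives, uniformly in $x$,
$$D^{(j)}(x)=-\delta^2\big\{\tfrac12e^{-1/2}\sigma^{(j+2)}(x)+o(1)\big\},\qquad j=0,1,2.\tag{18}$$

**Theorem 3(b).** Write $\ell^\top\beta_1^*=\sum_zw_z\tau(z)$, where $w\ne0$ is fixed. Take
$$\pi=\sigma(\operatorname{sign}w_Z+\delta U),\qquad\mu=\delta\cos U .$$
The parameter is zero under every $P_S$. Let $\bar\pi_1=E\sigma(1+\delta U)$. By (17) and symmetry, the value of the parameter under $Q$ is
$$\frac{\delta D(1)}{\bar\pi_1(1-\bar\pi_1)}\sum_z|w_z| .$$
Since $\sigma''(1)\ne0$, (18) shows that this is of exact order $\delta^3$. Apply Lemma 4.

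**Theorem 3(c).** Now $Q$ need not lie in the model, so we compare two mixtures. Scale $\ell$ to have norm one. For a small $c_1\in(0,1]$, put
$$\rho^2=c_1n^{-1/2}\varepsilon^{-3}\le1,\qquad x(Z)=\rho\,\ell^\top\Phi(Z).$$
Both families have $\pi=\sigma\{x(Z)+\delta U\}$. Their outcome means are
$$\mu=\delta\cos U,\qquad\mu^\circ=\delta E\cos U+2(2T-1)\,\delta D'(0)\,x(Z).$$
The first has $\beta_1^*=0$, and the second has $\beta_1^*=4\delta D'(0)\rho\ell$. Since $\sigma'''(0)=-1/8$, (18) shows that the separation in $\ell^\top\beta_1^*$ is of order $\delta^3\rho\asymp n^{-1/4}\varepsilon^{3/2}$.

Let $Q$ and $Q^\circ$ be the two laws supplied by Lemma 4. They agree on $(T,X)$. Under $Q^\circ$ the outcome mean is $\mu^\circ$. Under $Q$ it is
$$\delta E\cos U+\delta D\{x(Z)\}\Big\{\frac T{\bar\pi(Z)}-\frac{1-T}{1-\bar\pi(Z)}\Big\}=\mu^\circ+O(\delta^3\rho^2).$$
Here we used $\bar\pi=1/2+O(\rho)$ and $D(x)=D'(0)x+O(\delta^2x^2)$, which follows from (18).

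The Kullback–Leibler divergence between the $5n$-fold products of $Q$ and $Q^\circ$ is therefore at most $Cn\delta^6\rho^4\le Cc_1^2$. Pinsker's inequality, Lemma 4 applied to each family, and the triangle inequality complete the proof. ∎

**Theorem 4.** For (a), take $\pi=\sigma(Z\delta U)$ and $\mu=[\delta U]_{1/4}$. For (b), take $\pi=\sigma(\delta U)$ and $\mu=Z[\delta U]_{1/4}$. In both cases (17) gives $\tau_Q(0)=0$ and $\tau_Q(1)=\delta^2\{1+o(1)\}$.

For (c), choose $x_0$ and $x_1$ at which $(\operatorname{logit}\Pi)'=\Pi'/\{\Pi(1-\Pi)\}$ takes different values. Take $\pi=\Pi(x_Z+\delta U)$ and $\mu=[\delta U]_{1/4}$. The law $Q$ lies in the modified model, because $\Pi^{-1}\{\bar\pi(z)\}\to x_z$. By (17),
$$\tau_Q(z)=\delta^2\{(\operatorname{logit}\Pi)'(x_z)+o(1)\}.$$

In all three cases $|\tau_Q(1)-\tau_Q(0)|\ge c\delta^2$, while $\tau\equiv0$ under each $P_S$. Lemma 4 completes the proof. ∎
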